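# Which convex constraints admit a maximum principle? A characterization for outputs in $L^r$ and a sharp correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal control on a fixed interval, with integrably bounded Lipschitz data that are strictly differentiable along the optimal trajectory. A running output is required to lie in a closed convex set $Q\subset L^r$, $1\le r<\infty$. The maximum principle holds for all such problems if and only if $Q$ is finite codimensional and narrow. For finitely many $C^2$ constraints on an output in $L^2$, we find the least term that must be added to the Hamiltonian inequality. For a bound on the energy in a symmetric set of frequencies, this term is given by the lower Beurling density of the set.

*Keywords:* Maximum principle; Multiplier rule; Spike variation; Narrow operator; Frequency constraint

## 1. Introduction

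McAsey and Mou [10] derived a maximum principle from a multiplier rule on the metric space of controls. Their pointwise constraints may contain a tail integral $\int_t^b G(\cdot,x,u)$, and may be given by any closed, convex, finite codimensional set of continuous paths. Tail integrals determine their integrand. A constraint on them is therefore a convex condition $y\in Q$ on the whole output $y=G(\cdot,x,u)$, and its multiplier enters the Hamiltonian as $\Psi(t)\cdot G$.

This Hamiltonian makes sense for every closed convex set $Q\subset L^r$, $1\le r<\infty$. We ask for which $Q$ the resulting principle is true. Under hypotheses (H1)–(H4) below, which are modeled on those of [10], Theorem 2 gives a complete answer. Theorem 3 gives the sharp substitute for the principle when there are finitely many $C^2$ constraints on $L^2$.

For example, bound the energy of a scalar output in a symmetric set $\Gamma$ of frequencies. The usual principle holds for all problems exactly when $\Gamma$ has arbitrarily long gaps. Thus it holds for some sets of density one, and fails for every subgroup $q\mathbb Z$, $q\ge1$.

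We recall the abstract rule. Let $(\mathcal W,d)$ be a complete metric space and $Z$ a Banach space. A closed convex subset of $Z$ is *finite codimensional* if its closed affine hull has finite codimension and it has an interior point relative to that hull.

**Definition 1** ([9]). Let $S:\mathcal W\to Z$. A vector $z$ is a *sequential strict derivate* of $S$ at $w_0$, written $z\in D_sS(w_0)$, if each $w$ admits sequences $d^j\downarrow0$ and $w^j$ with $d(w^j,w)\le d^j$ and
$$\limsup_{j\to\infty}\Big\|\frac{S(w^j)-S(w)}{d^j}-z\Big\|\le\delta(w),$$
where $\delta(w)\to0$ as $w\to w_0$.

Only points near $w_0$ matter, since elsewhere one can take $w^j=w$.

**Theorem 1** (Multiplier rule [9]). *Let $(J,S):\mathcal W\to\mathbb R\times Z$ be continuous, with $Z^*$ strictly convex. Let $Q\subset Z$ be closed, convex and finite codimensional. If $w_0$ minimizes $J$ subject to $S\in Q$, then some nonzero $(\psi^0,\psi)\in[0,\infty)\times Z^*$ satisfies*
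$$\psi^0z^0+\langle\psi,z\rangle\ge0\ \text{ for }(z^0,z)\in D_s(J,S)(w_0),\qquad \langle\psi,\eta-S(w_0)\rangle\le0\ \text{ for }\eta\in Q.$$

## 2. Two maximum principles

Write $|A|$ for Lebesgue measure and $\chi_A$ for the characteristic function of $A\subset[a,b]$. All sets of times are measurable. Fix $1\le r<\infty$, with conjugate exponent $r'$, and put $\mathcal Y=L^r([a,b];\mathbb R^M)$.

Let $\mathcal M$ be the space of measurable selections of $U(\cdot)$, with the complete metric $|\{u\ne u'\}|$. Let $\mathbb D$ be the product metric on $\mathcal W=\mathbb R^n\times\mathcal M$. Each $w=(\zeta,u)$ determines a state, an output and functionals $J=(J^0,\dots,J^N)$ by
$$x'=f(t,x,u),\quad x(a)=\zeta,\qquad y_w=G(\cdot,x,u),\qquad J^i(w)=\int_a^bL^i(t,x,u)\,dt+h^i(\zeta,x(b)).$$
Let $Q_I\subset\mathbb R^N$ and $Q\subset\mathcal Y$ be nonempty, closed and convex.

**Optimal control problem.** Minimize $J^0(w)$ subject to $(J^1,\dots,J^N)(w)\in Q_I$ and $y_w\in Q$.

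We denote a solution by $w_0=(\zeta_0,u_0)$, its state by $x_0$ and its output by $y_0$. Below, $\phi$ stands for $f$, $L$ or $G$.

**Assumptions.**

- (H1) The sets $U(t)$ lie in a complete separable metric space. There are measurable selections $v_1,v_2,\dots$ whose values are dense in $U(t)$ for a.e. $t$.
- (H2) Each $\phi$ is measurable in $t$ and continuous in $(x,u)$, and $h$ is continuous.
- (H3) For $u\in U(t)$ we have $|\phi(t,0,u)|\le K_\phi(t)$ and $|\phi(t,x,u)-\phi(t,x',u)|\le K_\phi(t)|x-x'|$, where $K_f,K_L\in L^1$ and $K_G\in L^r$.
- (H4) For a.e. $t$, the map $\phi(t,\cdot,u_0(t))$ is strictly differentiable at $x_0(t)$. The map $h$ is strictly differentiable at $(\zeta_0,x_0(b))$.

By Gronwall's inequality, $x\in C[a,b]$, $y_w\in\mathcal Y$ and $J(w)$ depend continuously on $w$. Derivatives of the data are always taken along $w_0$.

For $\lambda\in\mathbb R^{1+N}$ and $\Psi\in L^{r'}([a,b];\mathbb R^M)$, put
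$$H(t,x,u,p)=\lambda\cdot L(t,x,u)+\Psi(t)\cdot G(t,x,u)+p\cdot f(t,x,u).$$
We say that *the maximum principle holds* if there are $(\lambda,\Psi)\ne0$ and $p\in W^{1,1}$ such that
$$\lambda^0\ge0,\qquad \sum_{i=1}^N\lambda^i\big(\eta^i-J^i(w_0)\big)\le0\quad(\eta\in Q_I),\tag{1}$$
$$\langle\Psi,y-y_0\rangle\le0\quad(y\in Q),\tag{2}$$
$$p'=-H_x,\qquad p(b)=\lambda\cdot h_{x_b},\qquad p(a)=-\lambda\cdot h_\zeta,\tag{3}$$
$$H(t,x_0(t),v,p(t))\ge H(t,x_0(t),u_0(t),p(t))\quad(\text{a.e. }t,\text{ all }v\in U(t)).\tag{4}$$

A *balanced sign* on $A$ is a real function $s$ with $|s|=\chi_A$ and $\int s=0$.

**Definition 2.**

(a) $Q$ *admits the maximum principle* if the principle holds at every solution of every problem with this $Q$ that satisfies (H1)–(H4).

(b) $Q$ is *narrow* if, for all $y\in Q$, $e\in\mathbb R^M$, $A\subset[a,b]$ and $\varepsilon>0$, some balanced sign $s$ on $A$ satisfies $\operatorname{dist}(y+se,Q)<\varepsilon$.

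(c) A problem is *qualified* at $w_0$ if every weak* null sequence $\Psi_k\in L^{r'}$ with
$$\sup_{y\in Q,\ v\in\mathcal M}\langle\Psi_k,\,y-G(\cdot,x_0,v)\rangle\to0\tag{5}$$
tends to zero in norm.

Here are some examples.

1. Let $Q_P\subset C([a,b];\mathbb R^M)$ be closed and convex, with some tail integral in its interior. Then $Q=\{y:\int_\cdot^by\in Q_P\}$ is narrow, because rapidly alternating signs have uniformly small tail integrals. This is the tail integral constraint of [10].
2. For $M=1$ and a bounded operator $T$, the set $\{\|Ty\|\le1\}$ is narrow exactly when $T$ is narrow in the sense of Plichko and Popov [14]. By [11, Theorem A], this holds for every $T:L^r\to\ell_q$ with $1\le q<\infty$, $q\ne2$.
3. A bounded set is never narrow.

Narrowness has a geometric form. Suppose that $Q$ is finite codimensional. Fix a relative interior point $y_*$ and a bounded projection $P$ onto the closed span $\mathcal Y_0$ of $Q-y_*$. The *gauge*
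$$F(y)=\inf\{\rho>0:Py\in\rho(Q-y_*)\}$$
is sublinear and Lipschitz. We have $y\in Q$ if and only if $y-y_*\in\mathcal Y_0$ and $F(y-y_*)\le1$.

Call a real function $\Theta$ on a subset of $L^2[a,b]$ *curved at* $\theta$ if there are $\psi\in L^2$, numbers $c,\alpha>0$ and a set $B$ with $|B|>0$ such that $\Theta(\theta+\beta)$ is defined and
$$\Theta(\theta+\beta)\ge\Theta(\theta)+\langle\psi,\beta\rangle+c\|\beta\|_2^2\quad\text{whenever }|\beta|\le\alpha\chi_B.\tag{6}$$
The gauge is *flat* if none of the functions $\beta\mapsto F(y+\beta e)$ on $L^\infty$, where $y\in\mathcal Y$ and $e\in\mathbb R^M$, is curved at $0$.

**Theorem 2** (Characterization). *For a nonempty closed convex set $Q\subset\mathcal Y$, the following are equivalent.*

- *(i) $Q$ admits the maximum principle.*
- *(ii) $Q$ is finite codimensional and narrow.*
- *(iii) $Q$ is finite codimensional and its gauge is flat.*

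*Moreover, for any narrow $Q$, the maximum principle holds at each solution where (H1)–(H4) hold and the problem is qualified.*

For smooth constraints we can measure the defect exactly. Let $r=2$ and let $W$ be a bounded self-adjoint operator on $\mathcal Y$. For $|B|>0$ put
$$\mu_W(B,e)=\inf\{\langle W\beta e,\beta e\rangle:\ \beta\in L^2(B),\ \|\beta\|_2=1\}.$$
The *lower diagonal* $\kappa_W(\cdot,e)$ is the least measurable function that, for every $B$, is at least $\mu_W(B,e)$ a.e. on $B$. It exists as an essential supremum, and
$$|\kappa_W(t,e)-\kappa_W(t,e')|\le\|W\|\,|e-e'|\,(|e|+|e'|)\quad\text{a.e.}$$
We may therefore choose it continuous in $e$.

**Theorem 3** (Corrected maximum principle). *Let $r=2$, and let $\Phi^0,\dots,\Phi^N:\mathcal Y\to\mathbb R$ be twice continuously Fréchet differentiable. Put $\widetilde J^i(w)=J^i(w)+\Phi^i(y_w)$. Suppose that $w_0$ minimizes $\widetilde J^0$ subject to $(\widetilde J^1,\dots,\widetilde J^N)\in Q_I$, and that (H1)–(H4) hold.*

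*Then there are $\lambda\ne0$ and $p$ with the following properties, where*
$$\Psi=\sum_i\lambda^i\nabla\Phi^i(y_0),\qquad W=\tfrac12\sum_i\lambda^iD^2\Phi^i(y_0).$$
*Conditions (1), with $\widetilde J$ in place of $J$, and (3) hold. For a.e. $t$ and all $v\in U(t)$,*
$$H(t,x_0,v,p)-H(t,x_0,u_0,p)+\kappa_W\big(t,\,G(t,x_0,v)-G(t,x_0,u_0)\big)\ge0.\tag{7}$$

*The correction is sharp. Given any $W$ and $e$, the statement becomes false if $\kappa_W(\cdot,e)$ is replaced by a measurable function that is smaller on a set of positive measure.*

Finite codimensionality is a standard sufficient condition for nontrivial multipliers; see [3,6] and, recently, [7]. Definition 2(c) is a sequential form of the conditions used there. These works, like [10], use variations that have a first order expansion in the norm of the constraint space. Spike variations of an output have no such expansion in $L^r$. The necessity of finite codimensionality rests on a known property of convex sets [1], which we reprove below.

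Narrow operators are tied to the Lyapunov convexity theorem [4,14]. Randrianantoanina [15] proved that an operator on $L^2$ is narrow if it is bounded below on no $L^2(B)$, extending a theorem of Rosenthal for $L^1$. Lemma 9 below is a quantitative relative of her result. Compressions to the spaces $L^2(B)$ go back to Kadison and Singer [5].

Second order terms in a Hamiltonian inequality are familiar from stochastic control [13]. They also occur in the control of elliptic coefficients, where the shape of the spike matters [8]. Frequency constraints have been treated in discrete time in [12]. We know of no earlier version of Theorem 2 or Theorem 3.

The proof of Theorem 2 has three parts. The last two, and the proof of Theorem 3, use a result on spike variations whose proof is postponed to Section 3.

**Proof of Theorem 2** *(Part I: Finite codimensionality is necessary).* Translating $G$, we may assume that $0\in Q$. Let $\mathcal K\subset\mathcal Y$ be the compact convex set of functions $\zeta+\int_a^tu$ with $|\zeta|\le1$ and $|u|\le1$.

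We first show that $Q$ is finite codimensional if $Q+\mathcal K$ has an interior point. Let $\mathcal Y_0$ be the closed span of $Q$. The image of $\mathcal K$ in $\mathcal Y/\mathcal Y_0$ is compact and has interior, so this quotient is finite dimensional. Let $P$ be a projection onto $\mathcal Y_0$, and let $\mathbb B$ be the unit ball of $\mathcal Y_0$. Then $Q+P\mathcal K\supset y+2\rho\mathbb B$ for some $y$ and some $\rho>0$.

Choose a polytope $\Sigma\subset\operatorname{span}Q$ with $P\mathcal K\subset\Sigma+\rho\mathbb B$. Comparing support functions gives $Q+\Sigma\supset y+\rho\mathbb B$. A translate of $\Sigma$ lies in $kQ$ for some $k$. Hence $(k+1)Q$ has interior in $\mathcal Y_0$, as claimed.

Now suppose that $Q$ is not finite codimensional. By Baire's theorem, some $z\in\mathcal Y$ lies in none of the sets $k(Q+\mathcal K)$, $k\in\mathbb N$. Consider the problem
$$x_1'=0,\qquad x_2'=u\in\mathbb R^M,\qquad|u|\le1,\qquad G=x_1z(t)+x_2,\qquad J^0=-\zeta_1,\qquad N=0.$$
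A feasible point with $\zeta_1>0$ would put $z$ in some $k(Q+\mathcal K)$. So $w_0=0$ is optimal. Condition (4) forces $p_2=0$. Then (3) gives $\Psi=-p_2'=0$ and $\lambda^0=p_1=0$. The maximum principle fails. $\square$

We now introduce the first variations. Fix $|\zeta'|\le1$, $v\in\mathcal M$ and $A\subset[a,b]$. Write $\Delta\phi=\phi(\cdot,x_0,v)-\phi(\cdot,x_0,u_0)$. Let $\xi$ solve
$$\xi'=f_x\xi+\chi_A\Delta f,\qquad\xi(a)=\zeta',$$
and put
$$X=h_\zeta\zeta'+h_{x_b}\xi(b)+\int_a^b(L_x\xi+\chi_A\Delta L)\,dt,\qquad Y=G_x\xi+\chi_A\Delta G.$$
Given $(\lambda,\Psi)$, define $p$ by the first two equations in (3). Integrating $(p\cdot\xi)'$ gives
$$\lambda\cdot X+\langle\Psi,Y\rangle=(p(a)+\lambda\cdot h_\zeta)\cdot\zeta'+\int_A\Delta H\,dt.\tag{8}$$
Put $C_0=2+b-a$.

**Theorem 4.** *(a) For finite codimensional $Q$, narrowness and flatness of the gauge are each equivalent to*
$$\inf\{F(se):s\text{ is a balanced sign on }A\}=0\quad\text{for all }A\text{ and }e.\tag{9}$$

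*(b) Assume (H1)–(H4). Let $Q$ be narrow, let $d_Q$ be the distance to $Q$ in any equivalent norm, and take $A=[a,b]$. There is a function $\delta(w)$, independent of $(\zeta',v)$ and tending to $0$ as $w\to w_0$, with the following property. For each $w$ near $w_0$ there are $\sigma_j\downarrow0$ and $w^j$ with $\mathbb D(w^j,w)\le C_0\sigma_j$ such that*
$$|J(w^j)-J(w)-\sigma_jX|\le(\delta(w)+o(1))\sigma_j,$$
$$d_Q(y_{w^j})\le d_Q(y_w+\sigma_jY)+(\delta(w)+o(1))\sigma_j.$$

*(c) In the setting of Theorem 3, let $\lambda$ be any vector and $W$ the associated operator. Suppose that $|\Delta G-e|\le\eta$ and $\kappa_W(t,e)<c$ on $A$. Then there is $\gamma\in\mathbb R^{1+N}$ with*
$$\lambda\cdot\gamma\le\big(c+\|W\|\eta(2|e|+\eta)\big)|A|$$
*and*
$$C_0^{-1}\big(X^i+\langle\nabla\Phi^i(y_0),Y\rangle+\gamma^i\big)_{i=0}^N\in D_s\widetilde J(w_0).$$

**Proof of Theorem 2** *(Part II: Narrowness is necessary).* Conditions (ii) and (iii) are equivalent by Theorem 4(a). Suppose that $Q$ is finite codimensional but not narrow. Then (9) fails. After scaling $e$, there is a set $A$ such that $F(se)\ge2$ for every balanced sign $s$ on $A$.

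Let $U(t)=\{-1,0,1\}$ on $A$ and $U(t)=\{0\}$ elsewhere. The set
$$\mathcal F=\Big\{u\in\mathcal M:\int u=0,\ F(ue)\le1\Big\}$$
is closed and contains $0$. Any $u\in\mathcal F$ can be completed to a balanced sign on $A$ by changing it only on $A\cap\{u=0\}$. Since $F$ is Lipschitz, there is $\nu>0$ such that
$$\int_A(1-u^2)\ge\nu\quad\text{for all }u\in\mathcal F.$$

Fix $0<\varepsilon<\nu/|A|$. Ekeland's principle [2] gives $u_0\in\mathcal F$ that minimizes $\int L^0(t,u)\,dt$ on $\mathcal F$, where
$$L^0(t,v)=\chi_A(t)\big(1-v^2+\varepsilon\,\mathbf 1_{\{v\ne u_0(t)\}}\big).$$
Let $z_1,\dots,z_d$ be a basis of $\ker P$. Take
$$f=0,\qquad h=0,\qquad L^1=u,\qquad Q_I=\{0\},\qquad G=y_*(t)+ue+\sum_ix_iz_i(t),$$
adding a dummy state if $d=0$. A control $u$ is feasible, for a suitable $\zeta$, exactly when $u\in\mathcal F$. So $u_0$ is optimal.

Suppose that (1)–(4) hold. By (3), $\langle\Psi,z_i\rangle=0$ for all $i$. Average (4) over $v=\pm1$ and integrate over $A$. This gives
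$$\lambda^0\varepsilon|A|\ge\lambda^0\nu+\langle\Psi,y_0-y_*\rangle.$$
The last term is nonnegative by (2). Hence $\lambda^0=0$, and $\Psi$ attains its maximum over $Q$ at $y_*$. So $\Psi$ annihilates $\mathcal Y_0$ as well as $\ker P$, and $\Psi=0$. Finally, (4) on $A\cap\{u_0=0\}$ gives $\lambda^1=0$. The maximum principle fails. $\square$

**Proof of Theorem 2** *(Part III: Existence of multipliers).* If $Q$ is finite codimensional, every problem is qualified. Indeed, take $v=u_0$ in (5). Since $Q$ contains a ball of $\mathcal Y_0$ around $y_*$, the restrictions of $\Psi_k$ to $\mathcal Y_0$ tend to zero in norm. So do the restrictions to the finite dimensional space $\ker P$. It remains to prove the last assertion of the theorem.

We use the penalization of [3,6,9]. Renorm the separable space $\mathcal Y$ so that its dual is strictly convex, and give $\mathbb R^{1+N}\times\mathcal Y$ the Euclidean product norm. Put
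$$\mathcal C_k=(-\infty,J^0(w_0)-k^{-2}]\times Q_I\times Q,\qquad \Pi_k(w)=\operatorname{dist}\big((J(w),y_w),\mathcal C_k\big).$$
Then $\Pi_k>0$ and $\Pi_k(w_0)=k^{-2}$. By Ekeland's principle there are $w_k\to w_0$ with
$$\Pi_k(w)\ge\Pi_k(w_k)-\mathbb D(w,w_k)/k\quad\text{for all }w.$$

Outside $\mathcal C_k$, every subgradient of the distance to $\mathcal C_k$ has norm one. By strict convexity the subgradient is unique, so it is a Gâteaux derivative. Let $(\lambda_k,\Psi_k)$ be this derivative at $(J(w_k),y_{w_k})$. The subgradient inequality gives $\lambda_k^0\ge0$ and, uniformly for $\eta\in Q_I$ and $y\in Q$,
$$\sum_{i=1}^N\lambda_k^i\big(\eta^i-J^i(w_0)\big)+\langle\Psi_k,y-y_0\rangle\le o(1).\tag{10}$$

Apply Theorem 4(b) at $w_k$. It gives
$$-C_0\sigma_j/k\le\Pi_k(w^j)-\Pi_k(w_k)\le\sigma_j\big(\lambda_k\cdot X+\langle\Psi_k,Y\rangle+2\delta(w_k)+o(1)\big)$$
as $j\to\infty$. Hence, uniformly in $(\zeta',v)$,
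$$\lambda_k\cdot X+\langle\Psi_k,Y\rangle\ge-o(1)\quad\text{as }k\to\infty.\tag{11}$$

Pass to a subsequence with weak* limit $(\lambda,\Psi)$, and suppose that this limit is zero. By (H3), the vectors $X$ are bounded and the functions $\xi$ are bounded and equicontinuous. So the functions $G_x\xi$ lie in a compact subset of $\mathcal Y$. Then (10) and (11) imply (5), although $\|\Psi_k\|\to1$. This contradicts qualification. Hence $(\lambda,\Psi)\ne0$.

In the limit, (10) gives (1) and (2), and (11) shows that (8) is nonnegative. Taking $v=u_0$ gives the last equation in (3). Next take $v=v_i$ where this lowers $H$, and $v=u_0$ elsewhere. This proves (4) for each $v_i$, and hence for all $v\in U(t)$ by continuity. $\square$

**Proof of Theorem 3.** Apply Theorem 1 with $Z=\mathbb R^N$. It gives $\lambda\ne0$ that satisfies (1) and is nonnegative on $D_s\widetilde J(w_0)$. Theorem 4(c), used with this $\lambda$, and (8) give
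$$(p(a)+\lambda\cdot h_\zeta)\cdot\zeta'+\int_A\big(\Delta H+c+\|W\|\eta(2|e|+\eta)\big)\,dt\ge0.\tag{12}$$
Taking $A=\emptyset$ proves (3).

Suppose that (7) fails for some $v=v_i$ on a set of positive measure. Since $\kappa_W$ is continuous in $e$, there are rational $e,c,\eta$ and a set $A$ with $|A|>0$ on which $|\Delta G-e|\le\eta$, $\kappa_W(t,e)<c$, and the integrand in (12) is negative. This is a contradiction. So (7) holds for all $v_i$, and by continuity for all $v\in U(t)$.

For sharpness, let $\rho(t)<\kappa_W(t,e)$ on a set of positive measure. Then there is $B$ with $|B|>0$ on which $\rho<c:=\mu_W(B,e)$. Let $U(t)=\{0,1\}$ on $B$ and $U(t)=\{0\}$ elsewhere, and take
$$N=0,\qquad f=0,\qquad h=0,\qquad G=ue,\qquad L^0=-cu,\qquad\Phi^0(y)=\langle Wy,y\rangle.$$
The control $u_0=0$ is optimal, by the definition of $c$. Normalize $\lambda^0=1$. With $\rho$ in place of $\kappa_W$, inequality (7) reads $-c+\rho\ge0$ on $B$, which is false. $\square$

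We apply these results to frequency constraints. For a bounded real sequence $m=(m_k)_{k\in\mathbb Z}$, put
$$D(m)=\lim_{n\to\infty}\ \inf_{k\in\mathbb Z}\frac{m_{k+1}+\dots+m_{k+n}}n.$$
The limit exists by superadditivity. When $m=\chi_\Gamma$, it is the lower Beurling density of $\Gamma$.

**Corollary 5.** *Let $[a,b]=[0,1]$, $r=2$ and $M=1$.*

*(a) If $m$ is even and $\langle Wy,y\rangle=\sum_km_k|\hat y(k)|^2$, then $\kappa_W(t,e)=D(m)e^2$.*

*(b) Let $\Gamma=-\Gamma\subset\mathbb Z$ and $c>0$. The set*
$$Q_\Gamma=\Big\{y:\sum_{k\in\Gamma}|\hat y(k)|^2\le c\Big\}$$
*admits the maximum principle if and only if $\mathbb Z\setminus\Gamma$ contains arbitrarily long intervals.*

*(c) Two sets may admit the maximum principle while their intersection has interior and does not admit it.*

*(d) Let $\Gamma=\{\pm k_j\}$, where $k_j\in\mathbb N$ and $\inf k_{j+1}/k_j>1$. Let $Q$ prescribe $\hat y(k)$ for all $k\in\Gamma$. Under (H1)–(H4), the maximum principle holds provided that $G(\cdot,x_0,v)\ne y_0$ in $L^2$ for some $v\in\mathcal M$.*

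**Proof.** (a) We may take $e=1$. Let $\beta$ be supported in an interval of length $\alpha$ that contains $t_0$, with $\|\beta\|_2=1$. By Parseval's identity,
$$\|\hat\beta(\cdot+j)-e^{-2\pi ijt_0}\hat\beta\|_{\ell_2}\le2\pi|j|\alpha.$$
So $|\hat\beta(\cdot+j)|^2$ and $|\hat\beta|^2$ differ by at most $4\pi|j|\alpha$ in $\ell_1$. Averaging over $j=1,\dots,n$ gives
$$\langle W\beta,\beta\rangle\ge\inf_k\frac{m_{k+1}+\dots+m_{k+n}}n-4\pi n\alpha\|m\|_\infty.$$
Let $\alpha\to0$ and then $n\to\infty$. This proves $\kappa_W(t,1)\ge D(m)$.

Conversely, let $|B|>0$. Testing with the real and imaginary parts of $\chi_Be^{2\pi ikt}$ gives
$$\mu_W(B,1)\,|B|\le\sum_lm_{k+l}|\hat\chi_B(l)|^2\quad\text{for every }k.$$
Average over $k$ in an interval of length $n$ on which the mean of $m$ is within $1/n$ of its infimum. Shifting that interval by $l$ changes the mean by at most $2|l|\|m\|_\infty/n$. Dominated convergence now gives $\mu_W(B,1)\le D(m)$.

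(b) Take $m=\chi_\Gamma$. The gap condition is equivalent to $D(m)=0$. If $D(m)>0$, then $\mu_W(B,1)>0$ for short intervals $B$. So (9) fails and Theorem 2 applies.

If $D(m)=0$, apply Theorem 3 with the additional constraint $\langle Wy,y\rangle\le c$. Its multiplier $\lambda^{N+1}$ is nonnegative, so the correction vanishes. The function $\Psi=2\lambda^{N+1}Wy_0$ satisfies (2). It is nonzero when $\lambda^{N+1}>0$, since the constraint is then active.

(c) Choose $\Gamma$ so that both $\Gamma$ and its complement contain arbitrarily long intervals. The set $Q_\Gamma\cap Q_{\mathbb Z\setminus\Gamma}$ is a bounded neighborhood of $0$, so it is not narrow.

(d) By (b) and Theorem 2, $Q_\Gamma$ satisfies (9). Hence $Q$ is narrow. We check qualification.

Let $\Psi_k$ be weakly null and satisfy (5). For large $k$, the spectrum of $\Psi_k$ lies in $\Gamma$. Let $g=G(\cdot,x_0,v)-y_0\ne0$. In (5), use the control equal to $v$ on $\{\Psi_kg<0\}$ and to $u_0$ elsewhere. This gives $\int(\Psi_kg)^-\to0$. Since also $\int\Psi_kg\to0$, we get $\Psi_k\to0$ in measure on $B=\{g\ne0\}$.

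We use two facts about series with spectrum in $\Gamma$ [17, Chapter V, §§6 and 8]. They satisfy $\|\Psi\|_4\le C\|\Psi\|_2$. They also satisfy $\int_B\Psi^2\ge\frac12|B|\|\Psi\|_2^2$ if a certain finite number of low frequencies are absent. The first fact gives $\int_B\Psi_k^2\to0$. The low frequency parts of $\Psi_k$ tend to zero in norm, so the second fact gives $\|\Psi_k\|_2\to0$. $\square$

Part (d) involves infinitely many equality constraints. By Theorem 2, its last hypothesis cannot be dropped.

The density in (a) can be seen in a simple problem. Maximize $\int u$ over $u(t)\in\{0,1\}$ subject to $u\in Q_{q\mathbb Z}$, where $0<c<q^{-2}$. Here $W$ averages $u$ over $q$ translates, so $\int u\le q\langle Wu,u\rangle$. Therefore $u_0=\chi_{[0,qc]}$ is optimal.

Suppose that the correction in (7) were $\lambda^1D'(v-u_0)^2$. On $\{Wu_0=0\}$ and on $[0,qc]$, respectively, (7) would give
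$$\lambda^0\le\lambda^1D',\qquad\lambda^0\ge\lambda^1(2/q-D').$$
If $D'<1/q$, these inequalities force $\lambda=0$.

## 3. Proof of Theorem 4

We begin with an expansion that is valid for any well distributed spike sets. Three lemmas then show how much freedom remains in choosing those sets.

For $\tau\in L^1$ write $[\tau]=\max_t|\int_a^t\tau|$. For $w=(\zeta,u)$ with state $x$, write
$$\Delta^w\phi=\phi(\cdot,x,v)-\phi(\cdot,x,u).$$
As in [10], $\ell$ denotes any term with $\limsup_j\|\ell\|\to0$ as $w\to w_0$. Let $\mathcal T_w$ consist of the constant $1$ and the components of $\Delta^wf$ and $\Delta^wL$.

**Proposition 6.** *Assume (H1)–(H4). Let $\sigma_j\downarrow0$ and $E_j\subset A$ satisfy*
$$[(\chi_{E_j}-\sigma_j\chi_A)\tau]=o(\sigma_j)\quad(\tau\in\mathcal T_w).\tag{13}$$
*Let $w^j=(\zeta+\sigma_j\zeta',u^j)$, where $u^j=v$ on $E_j$ and $u^j=u$ elsewhere. Then $\mathbb D(w^j,w)\le C_0\sigma_j$ for large $j$, and*
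$$J(w^j)-J(w)=\sigma_j(X+\ell),\qquad y_{w^j}-y_w=\sigma_j(Y+\ell)+(\chi_{E_j}-\sigma_j\chi_A)\Delta^wG.\tag{14}$$
*The bounds on these terms $\ell$ do not depend on $\zeta'$, $v$, $A$ or the sets $E_j$.*

**Proof.** The distance estimate follows from (13) with $\tau=1$. Below, norms are taken in $L^1$ for $\phi=f,L$ and in $L^r$ for $\phi=G$. Constants are uniform for $w$ near $w_0$.

Put $S=\{u\ne u_0\}$. By (H3),
$$|\Delta^w\phi|\le CK_\phi,\qquad|\Delta^w\phi-\Delta\phi|\le CK_\phi\big(\|x-x_0\|_\infty+\chi_S\big).$$
So $\Delta^w\phi\to\Delta\phi$ in norm as $w\to w_0$, uniformly in $v$. Write the state of $w^j$ as $x^j=x+\sigma_j\xi^j$. We have
$$\phi(x^j,u^j)-\phi(x,u)=\{\phi(x^j,u^j)-\phi(x,u^j)\}+\chi_{E_j}\Delta^w\phi.\tag{15}$$
Integrate this with $\phi=f$. Then (13) and Gronwall's inequality give $\|\xi^j\|_\infty\le C$ for large $j$.

Let $\omega(t,\alpha)$ be the modulus of strict differentiability of $\phi(t,\cdot,u_0(t))$ on the ball of radius $\alpha$ about $x_0(t)$. It is at most $2K_\phi(t)$. By (H4) and dominated convergence, it tends to zero in norm as $\alpha\to0$.

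The term in braces in (15) equals $\sigma_j(\phi_x\xi^j+R)$, where
$$|R|\le C\,\omega\big(t,\|x-x_0\|_\infty+C\sigma_j\big)+CK_\phi\chi_{S\cup E_j}.$$
Thus $R=\ell$. Using (13) again, we obtain
$$\xi^j(t)=\zeta'+\int_a^t(f_x\xi^j+\chi_A\Delta f)+\ell$$
uniformly in $t$. Gronwall's inequality gives $\xi^j=\xi+\ell$. Now (14) follows from (15) for $L$ and $G$, together with the strict differentiability of $h$. $\square$

The next lemma uses the successive halving that is customary for narrow operators.

**Lemma 7.** *Let $Q$ be narrow. Let $y,g\in\mathcal Y$, let $\mathcal T\subset L^1$ be finite, and let $\varepsilon>0$.*

*(a) Every set $B$ carries a balanced sign $s$ with $d_Q(y+sg)\le d_Q(y)+\varepsilon$ and $[s\tau]\le\varepsilon$ for $\tau\in\mathcal T$.*

*(b) For $\sigma=2^{-k}$ there is a set $E$ with $d_Q(y+(\chi_E-\sigma)g)\le d_Q(y)+\varepsilon$ and $[(\chi_E-\sigma)\tau]\le\varepsilon$ for $\tau\in\mathcal T$.*

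**Proof.** (a) By approximation, we may assume that $g$ and all $\tau\in\mathcal T$ are simple. Partition $B$ into finitely many sets of diameter at most $\alpha$ on which these functions are constant.

Choose balanced signs on the pieces one at a time. At each step, apply Definition 2(b) at a point of $Q$ that is almost nearest to the current function. This makes the increase of $d_Q$ at that step as small as we wish.

Only pieces within distance $\alpha$ of $t$ contribute to $\int_a^ts\tau$. So $[s\tau]\le2\alpha\|\tau\|_\infty$, and it suffices to take $\alpha$ small.

(b) Put $B_0=[a,b]$. Given $B_i$, choose a balanced sign $s_i$ on it and let $B_{i+1}=\{s_i=1\}$. Then
$$\chi_{B_k}-2^{-k}=\sum_{i=0}^{k-1}2^{i-k}s_i.$$
Choose each $s_i$ by (a), applied to the current function and to $2^{i-k}g$, with tolerance $\varepsilon/k$. Take $E=B_k$. $\square$

**Lemma 8.** *Let $\Theta$ be continuous and bounded below on $I=\{\theta\in L^2:0\le\theta\le\chi_A\}$, and curved at no point. Then*
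$$\inf_I\Theta=\inf_{E\subset A}\Theta(\chi_E).$$

**Proof.** We use Stegall's variational principle [16]. On a closed bounded convex subset of a Hilbert space, a lower semicontinuous function that is bounded below attains its minimum after an arbitrarily small linear perturbation.

Thus for $c>0$ there is $\psi$ with $\|\psi\|_2\le c$ such that $\Theta-c\|\cdot\|_2^2-\langle\psi,\cdot\rangle$ has a minimum point $\theta\in I$. Whenever $\theta+\beta\in I$,
$$\Theta(\theta+\beta)\ge\Theta(\theta)+\langle\psi+2c\theta,\beta\rangle+c\|\beta\|_2^2.$$
If some set $\{\alpha\le\theta\le1-\alpha\}$ with $\alpha>0$ had positive measure, then $\Theta$ would be curved at $\theta$. So $\theta$ is a characteristic function. Also $\Theta(\theta)\le\inf_I\Theta+c|A|+2c|A|^{1/2}$. Let $c\to0$. $\square$

**Lemma 9** (Spike sets of least energy). *Let $r=2$ and suppose that $\kappa_W(t,e)<c$ on $A$. Put $C=(\|W\||e|^2+|c|)|A|$. For every $\sigma\in(0,1)$, finite $\mathcal T\subset L^1$ and $\varepsilon>0$, there is $E\subset A$ with*
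$$[(\chi_E-\sigma\chi_A)\tau]\le\varepsilon\quad(\tau\in\mathcal T),\qquad\langle W\chi_Ee,\chi_Ee\rangle\le c|E|+C\sigma^2+\varepsilon.$$

**Proof.** Truncate the functions in $\mathcal T$, and multiply them by $\chi_{[a,t]}$ for $t$ in a fine grid. This gives bounded functions $\tau_1,\dots,\tau_k$ and a number $\alpha>0$ with the following property: if $|\beta|\le1$ and $\sum_i\langle\beta,\tau_i\rangle^2\le\alpha$, then $[\beta\tau]\le\varepsilon$ for all $\tau\in\mathcal T$.

On $I$ define
$$\Theta(\theta)=\langle W\theta e,\theta e\rangle-c\|\theta\|_2^2+\frac{2C+\varepsilon}{\alpha}\sum_i\langle\theta-\sigma\chi_A,\tau_i\rangle^2.$$
Suppose that $\Theta$ were curved at some point, with constant $c'$ and set $B\subset A$. Add the inequalities (6) for $\beta$ and $-\beta$. By homogeneity and density, the quadratic part of $\Theta$ is at least $c'\|\beta\|_2^2$ on $L^2(B)$.

Shrink $B$ until the finite rank term contributes at most $c'\|\beta\|_2^2$. This is possible because the $\tau_i$ are bounded. Then $\mu_W(B,e)\ge c$, which contradicts $\kappa_W(t,e)<c$ on $B$.

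So Lemma 8 applies, and gives $E\subset A$ with
$$\Theta(\chi_E)\le\Theta(\sigma\chi_A)+\varepsilon\le C\sigma^2+\varepsilon.$$
Dropping the last term of $\Theta$ gives the energy estimate. The first two terms of $\Theta$ add up to at least $-C$. Hence $\sum_i\langle\chi_E-\sigma\chi_A,\tau_i\rangle^2\le\alpha$, which gives the other estimate. $\square$

**Proof of Theorem 4.** (a) If $Q$ is narrow, apply Definition 2(b) to $y_*$ and $ke$. This gives a balanced sign with $F(se)\le2/k$, so (9) holds.

Conversely, assume (9). By sublinearity, the set $Q'=\{F\le1\}$ is narrow. The finite rank operator $\mathrm{Id}-P$ is given by integration against finitely many functions in $L^{r'}$. So for $y\in Q$, Lemma 7(a) gives balanced signs on $A$ for which $y-y_*+se$ is arbitrarily close to $Q'$ and $(\mathrm{Id}-P)(se)$ is arbitrarily small. Since $Q=y_*+PQ'$, the set $Q$ is narrow.

Next, (9) implies flatness. Given $B$, $e$ and $\psi$, apply Lemma 7(a) to $Q'$ with $y=0$ and $g=ke$, for large $k$. It gives signs $s$ on $B$ with $F(se)$ and $\langle\psi,s\rangle$ arbitrarily small. Since $F(y+\alpha se)\le F(y)+\alpha F(se)$, inequality (6) fails for $\beta=\alpha s$.

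Finally, suppose that the gauge is flat. On $I$ put
$$\Theta(\theta)=F\big((2\theta-\chi_A)e\big)+\Big(\int(2\theta-\chi_A)\Big)^2.$$
For increments supported in $B$, the quadratic part of the second term is at most $4|B|\|\beta\|_2^2$. So if $\Theta$ were curved, shrinking $B$ would contradict flatness. Since $\Theta(\chi_A/2)=0$, Lemma 8 gives functions $s$ with $|s|=\chi_A$ for which $F(se)$ and $\int s$ are arbitrarily small. Changing $s$ on a set of measure $\frac12|\int s|$ makes it balanced. This proves (9).

(b) Put $\sigma_j=2^{-j}$. Choose $E_j$ by Lemma 7(b), with
$$y=y_w+\sigma_jY,\qquad g=\Delta^wG,\qquad\mathcal T=\mathcal T_w,\qquad\varepsilon=\sigma_j^2.$$
Then (13) holds, and both estimates follow from (14).

(c) Write $g=\Delta G$, $g^w=\Delta^wG$ and $W^i=\frac12D^2\Phi^i(y_0)$. Consider the pairs $(\mathcal T,\sigma)$, where $\mathcal T\subset L^1$ is finite, $1\in\mathcal T$ and $0<\sigma<1$. Direct them by enlarging $\mathcal T$ and decreasing $\sigma$.

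For each pair, choose $E$ by Lemma 9 with $\varepsilon=\sigma^2$, and put
$$\gamma^i(\mathcal T,\sigma)=\sigma^{-1}\langle W^i\chi_Eg,\chi_Eg\rangle.$$
We have $\big||E|-\sigma|A|\big|\le\sigma^2$, and $g$ is bounded on $A$. So this net is bounded in $\mathbb R^{1+N}$. Let $\gamma$ be a cluster point. Replacing $g$ by $e$ changes $\langle W\chi_Eg,\chi_Eg\rangle$ by at most $\|W\|\eta(2|e|+\eta)|E|$. Lemma 9 therefore gives the stated bound on $\lambda\cdot\gamma$.

Now fix $w$ near $w_0$. Choose pairs $(\mathcal T_j,\sigma_j)$ with $\sigma_j\downarrow0$ and $\gamma(\mathcal T_j,\sigma_j)\to\gamma$. We may require each $\mathcal T_j$ to contain $\mathcal T_w$ and the functions
$$|g^w-g|^2,\qquad\nabla\Phi^i(y_w)\cdot g^w\quad(0\le i\le N).$$
Let $E_j$ be the corresponding sets, and put $z_j=y_{w^j}-y_w$. By (14) and the choice of $\mathcal T_j$,
$$\langle\nabla\Phi^i(y_w),z_j\rangle=\sigma_j\big(\langle\nabla\Phi^i(y_0),Y\rangle+\ell\big),\qquad\|z_j-\chi_{E_j}g\|_2^2=\sigma_j\ell.$$
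Also $\|\chi_{E_j}g\|_2^2\le C\sigma_j$. Taylor's formula at $y_w$ and the continuity of $D^2\Phi^i$ give
$$\Phi^i(y_{w^j})-\Phi^i(y_w)=\sigma_j\big(\langle\nabla\Phi^i(y_0),Y\rangle+\gamma^i+\ell\big).$$
Add the expansion of $J^i$ in (14), and take $d^j=C_0\sigma_j$ in Definition 1. This proves (c). $\square$

**Remark.** The shape of the spike sets matters in Theorem 3. Let $W$ be the projection onto a symmetric set $\Gamma$ of frequencies, and let $E$ be an interval of length $\sigma$. Then
$$\sigma^{-1}\langle W\chi_E,\chi_E\rangle=\sigma\sum_{k\in\Gamma}\Big(\frac{\sin\pi k\sigma}{\pi k\sigma}\Big)^2,$$
which tends to the natural density of $\Gamma$ when that density exists. For a set of density one with arbitrarily long gaps, classical needle variations thus give the coefficient $1$ in (7), whereas the sharp coefficient is $0$.

The sharpness proved here concerns inequalities that test one control value at one time. We make no claim about conditions that couple several values or several times.
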